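# The Compression Limit of Information-Theoretic Co-clustering Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract**

A co-clustering compresses a data matrix by grouping its rows and columns, and its quality can be measured by the mutual information that the groups retain. The fundamental limit of such compression is the information retained per letter when the Kronecker powers of a joint distribution are co-clustered at a given rate. If only the rows are clustered, this limit is the information bottleneck function. The two-sided problem goes back to Han (1987). We prove that it has no computable solution: approximating the limit within an additive constant is as hard as the halting problem, even for symmetric rational matrices with equal row and column rates. This excludes every effective single-letter or finite-letter formula. The result covers four of the six Bregman co-clustering bases under I-divergence, two-sided testing against independence, and pattern recognition from compressed data. The proof shows that co-clusterings of $n$ independent samples can express $n$-dimensional quantum strategies for a nonlocal game, and that nonlinear co-clusterings gain essentially nothing more. It then applies $\mathrm{MIP}^*=\mathrm{RE}$.

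**Keywords:** co-clustering, matrix approximation, Bregman information, information bottleneck, undecidability

## 1. Introduction

A large co-occurrence table is often summarized by merging similar rows and similar columns. Information-theoretic co-clustering (Dhillon et al., 2003) chooses the two partitions so as to retain as much mutual information as possible. Banerjee et al. (2007) placed this method in a general theory of lossy matrix compression. In that theory a co-clustering stores certain averages of the matrix, the minimum Bregman information (MBI) principle reconstructs the matrix from them, and the reconstruction error equals the information lost.

Their work starts from the question of how the interplay between row and column clusters can be described mathematically. For a compression method, the standard description is a rate-distortion function. We show that the rate-distortion function of co-clustering is well defined but cannot be computed.

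### 1.1 One-Sided Clustering: A Motivating Example

Let the finite matrix $P$ be the joint distribution of $(X,Y)$. Its Kronecker power $P^{\otimes n}$ is the distribution of $n$ independent copies $(X^n,Y^n)$. For a rate $R>0$, define

$$C_P(R)=\lim_{n\to\infty}\frac1n\max_{\rho,\gamma} I\big(\rho(X^n);\gamma(Y^n)\big),\tag{1}$$

where the row clustering $\rho$ and the column clustering $\gamma$ each take at most $e^{nR}$ values. The maximum is superadditive in $n$, so the limit exists and equals the supremum. The least reconstruction error per letter, in KL-divergence, is $I(X;Y)-C_P(R)$.

If the columns are left unclustered, the corresponding limit is

$$\max\{I(U;Y):\ U-X-Y,\ \ I(U;X)\le R\},$$

and $U$ needs at most one more value than $X$ (Ahlswede and Csiszár, 1986). This is the information bottleneck function (Tishby et al., 1999). A problem about arbitrarily large matrices has become a finite-dimensional optimization.

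For (1), the natural analogue maximizes $I(U;V)$ over chains $U-X-Y-V$. This gives a lower bound (Han, 1987). Upper bounds are also known, and Pichler et al. (2016) study the gap between them. Our main result shows that no effective refinement of these bounds can close the gap.

**Theorem 1** *There is an algorithm that, given a Turing machine, outputs rational numbers $R>0$ and $z$, and a symmetric rational joint distribution $P$ with equal row sums, such that:*

*(a) if the machine halts on the empty input, then $C_P(R)\ge z+1$;*

*(b) otherwise, $C_P(R)\le z$.*

### 1.2 Key Contributions

- We determine the computability of the co-clustering limit. Exhaustive search approximates it from below, and by Theorem 1 no algorithm approximates it from above.
- We prove an inequality for weakly correlated Gaussian vectors that bounds the value of an arbitrary co-clustering in terms of two covariance matrices. Its error per coordinate is independent of the dimension.
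- We construct finite matrices whose co-clustering limit approximates a log-determinant problem over matrices of unbounded size, and we encode nonlocal games in that problem.

### 1.3 Outline of the Paper and Notation

Section 2 states the results we use. Section 3 treats Gaussian vectors, and Section 4 builds the finite matrices. Section 5 proves Theorem 1 and its consequences. Sections 6 and 7 contain related work and a discussion. Two auxiliary proofs appear in the appendices.

Logarithms are natural. We write $H$ for entropy, $h$ for differential entropy, and $U-X-Y$ for a Markov chain. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Projections are orthogonal. An $m\times m$ matrix $K$ acts on $\mathbb R^m\otimes\mathbb R^n$ as $K\otimes I_n$, and we use the same symbol for both.

A constant hidden in $O(\cdot)$ is always computable from the parameters fixed earlier. **It never depends on the block length $n$ or on the co-clustering.**

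## 2. Preliminaries

### 2.1 Soft Co-clusterings

A *soft co-clustering* is a pair of random labels with $U-X^n-Y^n-V$.

**Theorem 2 (Han, 1987; Pichler et al., 2016, Corollary 6)** *Let $P$ be finite, and let a soft co-clustering satisfy $I(U;X^n),I(V;Y^n)\le nR'$. Then, for $0<R\le R'$,*

$$C_P(R)\ge \frac{R}{R'}\cdot\frac{I(U;V)}{n}.$$

The cited result gives hard co-clusterings that approach rate $R'$ and value $I(U;V)/n$. Applying them to a fraction of the coordinates gives the stated form. Continuous labels are allowed because mutual information is the supremum over finite quantizations.

### 2.2 Gaussian Vectors

Let $F,G$ be jointly Gaussian vectors in $\mathbb R^N$, each with the standard law $\mathcal N$. We use four classical facts.

**(G1) Maximum entropy.** If $I(U;F)<\infty$ and $A=\operatorname{Cov}(E[F|U])$, then $0\preceq A\prec I$ and $I(U;F)\ge-\frac12\log\det(I-A)$.

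**(G2) Logarithmic Sobolev inequality** (Gross, 1975). For a law $\mu$ with a smooth positive density, $KL(\mu\|\mathcal N)\le\frac12E_\mu|\nabla\log(d\mu/d\mathcal N)|^2$.

**(G3) Information and estimation** (Guo et al., 2005). Let $G_\theta=\sqrt\theta\,G+W$, with $W$ standard Gaussian and independent of $(G,V)$. Then

$$I(G;G_\theta|V)=\frac12\int_0^\theta E\big|G-E[G|V,G_{\theta'}]\big|^2\,d\theta'.$$

**(G4) Hermite contraction** (Janson, 1997, Chapter 4). If $f\in L^2(\mathcal N)$ is orthogonal to all affine functions, then $\|E[f(F)|G]\|_{L^2}\le\|E[FG^T]\|^2\,\|f\|_{L^2}$.

### 2.3 Packings of Projections

Given finite sets $\mathcal Q$ of questions and $\mathcal A$ of answers, a *strategy* is a family of projections $\Pi_{x,a}$ on some $\mathbb C^n$ with $\sum_a\Pi_{x,a}=I$ for each $x\in\mathcal Q$.

**Theorem 3 ($\mathrm{MIP}^*=\mathrm{RE}$; Ji et al., 2020)** *From a Turing machine one can compute $\mathcal Q$, $\mathcal A$ and a set $\mathcal L\subseteq(\mathcal Q\times\mathcal A)^2$ such that*

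$$\frac1n\sum_{(s,t)\in\mathcal L}\operatorname{tr}(\Pi_s\Pi_t)$$

*is zero for some strategy if the machine halts, and is at least $1/2$ for every strategy otherwise.*

This is the synchronous form of the theorem, which also follows from the main theorem of Bowen et al. (2025). The set $\mathcal L$ lists the losing answer pairs on question pairs of positive probability. We have omitted those probabilities, which can only increase the sum.

We use the following consequence, proved in Appendix A.

**Lemma 1** *From a Turing machine one can compute a simple graph on $\{1,\dots,m\}$ with edge set $\mathcal E$, an integer $q\ge1$, and rationals $c\in(0,1)$ and $\kappa>0$ with the following properties.*

*(a) If the machine halts, there are projections $\Pi_1,\dots,\Pi_m$ on some $\mathbb R^n$ with $\Pi_s\Pi_t=0$ on all edges and $\sum_s\operatorname{tr}\Pi_s=qn$.*

*(b) Otherwise, for every $n$ and all real $n\times n$ matrices $0\preceq Q_s\preceq I$,*

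$$\sum_s\operatorname{tr}Q_s\le(q-c)n+\kappa\sum_{\{s,t\}\in\mathcal E}\operatorname{tr}(Q_sQ_t).$$

## 3. Weakly Correlated Gaussians: A Special Case

Suppose $E[FG^T]=\varepsilon K$, where $\varepsilon$ is small. If $U$ and $V$ are noisy linear measurements of $F$ and $G$, then $I(U;V)$ is approximately $\frac{\varepsilon^2}{2}\operatorname{tr}(AKBK)$, where $A$ and $B$ are the covariances of the two conditional means. Nonlinear labels can behave differently. We show that any advantage they gain is offset by the rate they spend beyond the minimum in (G1).

Let $\nu(A)$ be the number of eigenvalues of $A$ that exceed $9/10$.

**Lemma 2** *Let $K$ be symmetric with $\|K\|^2\le10/9$, and let $0<\varepsilon\le1/2$. Suppose $U-F-G-V$, with $I(U;F)$ and $I(V;G)$ finite. Then there are matrices $A,B$ with*

$$\operatorname{Cov}(E[F|U])\preceq A\prec I,\qquad \operatorname{Cov}(E[G|V])\preceq B\prec I$$

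*such that*

$$\begin{aligned}&I(U;V)-\varepsilon^2I(U;F)-\varepsilon^2I(V;G)\\&\quad\le\frac{\varepsilon^2}{2}\Big[\operatorname{tr}(AKBK)+\log\det(I-A)+\log\det(I-B)+\tfrac59\nu(A)+\tfrac59\nu(B)\Big]+O(\varepsilon^3N).\end{aligned}$$

*The hidden constant is absolute.*

**Proof** *Step 1: stabilizing the conditional means.* Given $F$, draw copies $G^{(1)},G^{(2)},\dots$ from the conditional law of $G$, independently of each other and of $(U,G,V)$. Put $U_j=(U,G^{(1)},\dots,G^{(j)})$. Since $(F,U_j,G)$ and $(F,U_{j+1})$ have the same law,

$$E\big|E[F|U_j,G]-E[F|U_j]\big|^2=E\big|E[F|U_{j+1}]\big|^2-E\big|E[F|U_j]\big|^2.$$

These differences sum to at most $N$, so one with $j\le1/\varepsilon$ is at most $\varepsilon N$. Replace $U$ by this $U_j$, and enlarge $V$ in the same way.

The Markov chain is preserved, and neither $I(U;V)$ nor the two covariances decrease. Each of $I(U;F)$ and $I(V;G)$ grows by at most $I(F;G)/\varepsilon=O(\varepsilon N)$. It therefore suffices to treat the enlarged labels. Set

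$$a=E[F|U],\qquad A=\operatorname{Cov}(a),\qquad B=\operatorname{Cov}(E[G|V]).$$

We now have

$$E\big|E[F|U,G]-a\big|^2\le\varepsilon N,\tag{2}$$

and its counterpart for $V$. Define the excess rates

$$d_U=I(U;F)+\tfrac12\log\det(I-A),\qquad d_V=I(V;G)+\tfrac12\log\det(I-B).$$

We will estimate both terms in $I(U;V)=I(U;G)-I(U;G|V)$.

*Step 2: an upper bound on $I(U;G)$.* Given $F$, the vector $G$ is Gaussian with mean $\varepsilon KF$ and covariance $I-\varepsilon^2K^2$. Differentiating the resulting mixture densities gives

$$\nabla\log\frac{dP_{G|U}}{d\mathcal N}(G)=\varepsilon(I-\varepsilon^2K^2)^{-1}K\big(E[F|U,G]-E[F|G]\big).$$

Hence

$$I(U;G)\overset{(a)}{\le}\frac{\varepsilon^2}{2}\big(1+O(\varepsilon^2)\big)E\big|K\,E[F|U,G]\big|^2\overset{(b)}{\le}\frac{\varepsilon^2}{2}\operatorname{tr}(KAK)+O(\varepsilon^3N),\tag{3}$$

where (a) uses (G2), (b) uses (2), and both use the Pythagorean identity for conditional expectations.

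*Step 3: a lower bound on $I(U;G|V)$.* Take $G_\theta$ as in (G3), with noise independent of everything else, and put

$$e_\theta=G-E[G|V,G_\theta],\qquad \bar\Sigma_\theta=\operatorname{Cov}(e_\theta),\qquad \Sigma_\theta=\big((I-B)^{-1}+\theta I\big)^{-1}.$$

The matrix $\Sigma_\theta$ is the error covariance of the best linear estimate of $G-E[G|V]$ from $G_\theta-\sqrt\theta\,E[G|V]$. Thus $\bar\Sigma_\theta\preceq\Sigma_\theta\preceq I/(1+\theta)$. By (G3) and data processing,

$$\int_0^\infty\Big(\frac N{1+\theta}-\operatorname{tr}\bar\Sigma_\theta\Big)d\theta\le2I(V;G).$$

With $\Sigma_\theta$ in place of $\bar\Sigma_\theta$, the integral equals $-\log\det(I-B)$. Also $d\Sigma_\theta/d\theta=-\Sigma_\theta^2$. Therefore

$$\int_0^\infty\operatorname{tr}(\Sigma_\theta-\bar\Sigma_\theta)\,d\theta\le2d_V,\qquad \int_0^\infty\Sigma_\theta^2\,d\theta=I-B.\tag{4}$$

Next, $I(U;G|V)\ge I(U;G_\theta|V)=I(G;G_\theta|V)-I(G;G_\theta|U,V)$. Applying (G3) and letting $\theta\to\infty$ gives

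$$I(U;G|V)\ge\frac12\int_0^\infty E|\Delta_\theta|^2\,d\theta,\qquad \Delta_\theta=E[e_\theta|U,V,G_\theta].\tag{5}$$

Let $\chi$ be the spectral projection of $A$ for the interval $[0,9/10]$. Put $A_1=\chi A$ and $M=KA_1K$, so that $\|M\|\le1$. The vector $\chi a$ has mean zero, and

$$E[\chi a\,(\chi a)^T]=E[\chi a\,F^T]=A_1.$$

The affine part of $E[\chi a|F]$ is therefore $A_1F$. Applying (G4) to each coordinate of the remainder yields

$$E[\chi a|G]=\varepsilon A_1KG+b,\qquad E|b|^2=O(\varepsilon^4N).$$

We test $\Delta_\theta$ against $w_\theta=\varepsilon\Sigma_\theta K\chi a$, which is a function of $U$. We have $E|w_\theta|^2=\varepsilon^2\operatorname{tr}(M\Sigma_\theta^2)$ and

$$\begin{aligned}E\langle\Delta_\theta,w_\theta\rangle&\overset{(a)}{=}\varepsilon E\big\langle e_\theta,\Sigma_\theta K\,E[\chi a|G]\big\rangle\\&\overset{(b)}{\ge}\varepsilon^2\operatorname{tr}(\Sigma_\theta M\bar\Sigma_\theta)-O\big(\varepsilon^3N(1+\theta)^{-3/2}\big)\\&\overset{(c)}{\ge}\varepsilon^2\operatorname{tr}(M\Sigma_\theta^2)-\varepsilon^2\operatorname{tr}(\Sigma_\theta-\bar\Sigma_\theta)-O\big(\varepsilon^3N(1+\theta)^{-3/2}\big).\end{aligned}$$

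Here (a) holds because $U$ is independent of $(V,G_\theta)$ given $G$. In (b) we use $E[Ge_\theta^T]=\bar\Sigma_\theta$, and bound the term containing $b$ by Cauchy–Schwarz. In (c) we use $\|\Sigma_\theta M\|\le1$ and $\Sigma_\theta\succeq\bar\Sigma_\theta$.

Substituting $|\Delta_\theta|^2\ge2\langle\Delta_\theta,w_\theta\rangle-|w_\theta|^2$ into (5) and using (4), we obtain

$$I(U;G|V)\ge\frac{\varepsilon^2}{2}\operatorname{tr}\big(M(I-B)\big)-2\varepsilon^2d_V-O(\varepsilon^3N).\tag{6}$$

*Step 4: combining the bounds.* Subtract (6) from (3). Since $\operatorname{tr}\big(K(A-A_1)K(I-B)\big)\le\frac{10}9\nu(A)$,

$$I(U;V)\le\frac{\varepsilon^2}{2}\Big[\operatorname{tr}(AKBK)+\tfrac{10}9\nu(A)\Big]+2\varepsilon^2d_V+O(\varepsilon^3N).$$

Average this with the same inequality for the two sides exchanged, and subtract $\varepsilon^2I(U;F)+\varepsilon^2I(V;G)$. The terms $d_U$ and $d_V$ cancel, and the claim follows. ■

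## 4. Co-clustering as Matrix Optimization: Formulation and Analysis

The objective in Lemma 2 involves a single coefficient matrix $K$. Our reduction needs a second matrix that does not commute with $K$. We introduce it by giving each side a rarely nonzero variable that is correlated with the other side. Such a variable has very low entropy, so a clustering can record it at almost no cost.

### 4.1 The Source

Let $K,D$ be positive definite $m\times m$ matrices with algebraic entries and $\|K\|^2\le10/9$. Fix $p\in(0,1)$, and then a small $\varepsilon>0$. The $i$-th letter of the source is

$$X_i=(F_i+\varepsilon T_i,\ S_i),\qquad Y_i=(G_i+\varepsilon S_i,\ T_i).\tag{7}$$

Here $F_i,G_i$ are standard, jointly Gaussian vectors in $\mathbb R^m$ with $E[F_iG_i^T]=\varepsilon K$. The vectors $S_i,T_i$ are independent of each other and of $(F_i,G_i)$. Each is zero with probability $1-p$. Otherwise it is a uniformly chosen column of $\sqrt{m/p}\,D^{1/2}$ with a uniform random sign. Thus each is bounded and has mean zero and covariance $D$, and its entropy tends to zero with $p$.

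The source is symmetric. We write $F,G,S,T\in\mathbb R^{mn}$ for the concatenations of $n$ independent letters.

For an $mn\times mn$ matrix $0\preceq A\prec I$, define

$$\Phi(A)=\tfrac12\operatorname{tr}(AKAK)+\operatorname{tr}(DA)+\log\det(I-A),$$

$$R_A=-\frac1{2n}\log\det(I-A),\qquad \Phi^*=\sup_{n,A}\frac{\Phi(A)+\frac59\nu(A)}{n}.$$

Since $S$ and $T$ are independent, any labels $U,V$ satisfy

$$I(U,S;V,T)=I(U;T|S)+I(V;S|T)+I(U;V|S,T).\tag{8}$$

### 4.2 An Upper Bound for All Co-clusterings

**Lemma 3** *If $U=\rho(X^n)$ and $V=\gamma(Y^n)$ each take at most $e^{nR}$ values, then*

$$\frac1nI(U;V)\le2\varepsilon^2R+\varepsilon^2\big(\Phi^*+pm\|D\|+O(\varepsilon)\big).$$

**Proof** Given $(S,T)$, the chain $U-F-G-V$ satisfies the hypotheses of Lemma 2, and both rates are at most $nR$. Let $A,B$ be the resulting matrices, which depend on $(S,T)$. Lemma 2 bounds the last term of (8).

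For the first term, independence of the $T_i$ gives

$$I(U;T|S)\le\sum_iI(U;T_i|S,T_{-i}),$$

where $T_{-i}$ omits the $i$-th letter. Fix $i$, $S$ and $T_{-i}$. Then $U$ is the output of a fixed channel with input $F_i+\varepsilon T_i$. Let $\mu_y$ be its output law on input $F_i+y$, and let $E_0$ denote expectation at $y=0$. The likelihood ratio is

$$\ell=\frac{d\mu_y}{d\mu_0}(U)=E_0\big[e^{\langle y,F_i\rangle-|y|^2/2}\,\big|\,U\big].$$

For $|y|\le1$, Jensen's inequality gives

$$\big\|\ell-1-\langle y,E_0[F_i|U]\rangle\big\|_{L^2}=O(|y|^2),\qquad \|\ell-1\|_{L^3}=O(|y|).$$

Also $x\log x\le(x-1)+\frac12(x-1)^2+\frac12|x-1|^3$ for $x\ge0$. With $J=\operatorname{Cov}_0(E_0[F_i|U])$, it follows that

$$KL(\mu_y\|\mu_0)\le\tfrac12y^TJy+O(|y|^3).$$

The information between $U$ and $T_i$ is thus at most

$$E\,KL(\mu_{\varepsilon T_i}\|\mu_0)\le\tfrac{\varepsilon^2}2\operatorname{tr}(DJ)+O(\varepsilon^3).$$

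When $T_i=0$, the $i$-th diagonal block $A_{ii}$ of $A$ dominates $J$. This event has probability $1-p$, and $J\preceq I$. Therefore $\operatorname{tr}(DJ)\le E_{T_i}\operatorname{tr}(DA_{ii})+pm\|D\|$. Averaging and summing over $i$,

$$I(U;T|S)\le\frac{\varepsilon^2}2\big(E\operatorname{tr}(DA)+npm\|D\|\big)+O(\varepsilon^3n).$$

The same bound holds for $I(V;S|T)$, with $B$ in place of $A$. Finally, Cauchy–Schwarz applied to $K^{1/2}AK^{1/2}$ and $K^{1/2}BK^{1/2}$ gives

$$\operatorname{tr}(AKBK)\le\tfrac12\operatorname{tr}(AKAK)+\tfrac12\operatorname{tr}(BKBK).$$

Since $I(U;V)\le I(U,S;V,T)$, adding the bounds on the three terms of (8) proves the lemma. ■

### 4.3 Linear Soft Co-clusterings

Given $0\preceq A\preceq I/2$ and independent standard Gaussian vectors $W,W'$, put

$$\tilde U=A^{1/2}(F+\varepsilon T)+(I-A)^{1/2}W,\qquad \tilde V=A^{1/2}(G+\varepsilon S)+(I-A)^{1/2}W'.\tag{9}$$

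**Lemma 4** *The soft co-clustering $U=(\tilde U,S)$, $V=(\tilde V,T)$ satisfies*

$$\frac1nI(U;X^n)=\frac1nI(V;Y^n)\le R_A+H(S_1)+O(\varepsilon^2),$$

$$\frac1nI(U;V)\ge\varepsilon^2\Big(2R_A+\frac{\Phi(A)}n\Big)-O(\varepsilon^4).$$

**Proof** We have $I(U;X^n)=nH(S_1)+h(\tilde U)-h((I-A)^{1/2}W)$. The covariance of $\tilde U$ is $I+\varepsilon^2A^{1/2}DA^{1/2}$, so the Gaussian maximum entropy bound gives the first claim.

For the second claim, apply (8) to $\tilde U,\tilde V$. Given $(S,T)$, these vectors are Gaussian with identity covariances and cross-covariance $\varepsilon A^{1/2}KA^{1/2}$. Hence

$$I(\tilde U;\tilde V|S,T)=-\tfrac12\log\det\big(I-\varepsilon^2(A^{1/2}KA^{1/2})^2\big)\ge\tfrac{\varepsilon^2}2\operatorname{tr}(AKAK).$$

Given $T$, the vector $\tilde U$ is a standard Gaussian shifted by $\varepsilon A^{1/2}T$. Thus

$$I(\tilde U;T|S)=I(\tilde U;T)=\tfrac{\varepsilon^2}2\operatorname{tr}(DA)-KL(P_{\tilde U}\|\mathcal N).$$

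Let $\sigma$ bound $|T_i|$, and let $T'$ be an independent copy of $T$. Jensen's inequality, followed by Hoeffding's lemma conditionally on $T'$, gives

$$KL(P_{\tilde U}\|\mathcal N)\le\log\int\Big(\frac{dP_{\tilde U}}{d\mathcal N}\Big)^2d\mathcal N=\log E\,e^{\varepsilon^2\langle T,AT'\rangle}\le\tfrac12\varepsilon^4\sigma^4n.$$

The term $I(\tilde V;S|T)$ is handled identically. ■

### 4.4 Finite Data Matrices

The next lemma, proved in Appendix B, lets us discretize uniformly in $n$.

**Lemma 5** *(a) Let $W$ be Gaussian in $\mathbb R^d$ with covariance at least $I/2$, independent of a square-integrable pair $(Z,Z')$. If $E|Z-Z'|^2=e^2$, then*

$$|h(Z+W)-h(Z'+W)|\le\sqrt{2d}\,e+e^2.$$

*(b) Let $P,P'$ be joint distributions on the same $M$ entries, at total variation distance $d$. With $h_2$ the binary entropy, for every $R$,*

$$|C_P(R)-C_{P'}(R)|\le3\big(h_2(d)+d\log M\big).$$

**Theorem 4** *Given $K,D$ as in Section 4.1 and a rational $\zeta>0$, one can compute a rational $\varepsilon>0$ and a symmetric rational joint distribution $P$ with the following properties.*

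*(a) For every $R>0$,*

$$C_P(R)\le2\varepsilon^2R+\varepsilon^2(\Phi^*+\zeta).$$

*(b) For every $n$, every $0\preceq A\preceq I/2$, and every $0<R\le R_A+\zeta$,*

$$C_P(R)\ge2\varepsilon^2R+\varepsilon^2\Big(\frac R{R_A+\zeta}\cdot\frac{\Phi(A)}n-4\zeta\Big).$$

**Proof** Choose a rational $p$ with $H(S_1)\le\zeta/2$ and $pm\|D\|\le\zeta/4$. Then choose $\varepsilon$ so that the $O(\varepsilon)$ term of Lemma 3 is at most $\zeta/4$, and the two error terms of Lemma 4 are at most $\zeta/4$ and $\varepsilon^2\zeta/2$, respectively.

Round the continuous components in (7) to a common finite grid, with mean squared error at most $\iota^2\le1$ per letter on each side. The resulting distribution $\tilde P$ is finite and symmetric. Its entries are finite combinations of Gaussian measures of boxes, and so are computable. Every co-clustering of $\tilde P^{\otimes n}$ is also one of the original source. Lemma 3 therefore gives (a) for $\tilde P$, with $\zeta/2$ in place of $\zeta$.

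Now use the rounded components in (9). With or without rounding,

$$I(U;V)=h(\tilde U|S)+h(\tilde V|T)-h(\tilde U,\tilde V|S,T),$$

$$I(U;X^n)=nH(S_1)+h(\tilde U|S)-h\big((I-A)^{1/2}W\big).$$

By Lemma 5(a), applied conditionally and then averaged, rounding changes each entropy by $O(\iota n)$. We can thus choose $\iota$, independently of $n$ and $A$, so that both rates per letter are at most $R'=R_A+\zeta$ and

$$\frac1nI(U;V)\ge\varepsilon^2\Big(2R'+\frac{\Phi(A)}n-3\zeta\Big).$$

Theorem 2 gives (b) for $\tilde P$, with $3\zeta$ in place of $4\zeta$. Finally, Lemma 5(b) lets us compute a symmetric rational $P$ with $|C_P-C_{\tilde P}|\le\varepsilon^2\zeta/2$ at every rate. ■

## 5. The Reduction

### 5.1 Intuition and Plan

It remains to encode Lemma 1 in the objective $\Phi$. When $K=D=I$, the linear and quadratic terms of $\Phi$ cancel. Near this point, $\Phi$ is governed by a cubic expression. We choose $K$ and $D$ so that the cubic rewards eigenvectors of $A$ that are also eigenvectors of a prescribed *nonsymmetric* matrix $\Xi$.

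The eigenvectors $u_s$ of $\Xi$ will be nonorthogonal exactly on the edges of the graph. At block length $n$, the rewarded vectors have the form $u_s\otimes y$ with $y\in\mathbb R^n$. Since $A$ has an orthonormal eigenbasis, adjacent vertices must use orthogonal vectors $y$. For $n=1$ this describes an independent set. For general $n$ it describes a packing of projections.

### 5.2 A Cubic Objective

Take the output of Lemma 1, and let $\Gamma$ be the adjacency matrix of the graph. Define

$$\beta=\frac c{10q},\qquad \eta=\frac{\beta^2}{48m^2(1+8\kappa m^3)},\qquad \xi_s=1+\frac{\beta s}m,$$

$$L=\Big(I+\frac\Gamma{2m}\Big)^{1/2},\qquad \Xi=L\operatorname{diag}(\xi_1,\dots,\xi_m)L^{-1}.$$

The spectrum of $L^2$ lies in $[1/2,3/2]$. The columns $u_s$ of $L$ are unit vectors with $\Xi u_s=\xi_su_s$. For $s\ne t$, the inner product $\langle u_s,u_t\rangle$ is $1/(2m)$ on edges and zero elsewhere.

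For an orthonormal basis $(v_j)$ of $\mathbb R^m\otimes\mathbb R^n$ and numbers $r_j\ge0$, put

$$\Psi=\sum_jr_j\big(\eta-|(\Xi-r_jI)v_j|^2\big).$$

**Lemma 6** *(a) If the machine halts, then for some $n$ there is a choice with $r_j\le2$, $qn\le\sum_jr_j\le(1+\beta)qn$, and $\Psi\ge\eta qn$.*

*(b) Otherwise, $\Psi\le(1-8\beta)\eta qn$ for every $n$ and every choice.*

**Proof** (a) Take the projections of Lemma 1(a). For each $s$, and each $y$ in an orthonormal basis of the range of $\Pi_s$, use the vector $u_s\otimes y$ with $r=\xi_s$. These $qn$ vectors are orthonormal, and each contributes $\eta\xi_s$. Complete them to a basis, with $r=0$ on the remaining vectors.

(b) Put $\omega_j=|(\Xi-r_jI)v_j|$. Discard all $j$ with $\omega_j^2\ge\eta$, since they contribute at most zero. For a remaining $j$, write $v_j=\sum_tu_t\otimes y_t$. The spectral bounds on $L^2$ give

$$\sum_t|y_t|^2\ge\tfrac23,\qquad \omega_j^2\ge\tfrac12\sum_t(\xi_t-r_j)^2|y_t|^2.$$

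Assign $j$ to a vertex $s$ that minimizes $|\xi_s-r_j|$. Then $(\xi_s-r_j)^2\le3\omega_j^2\le\beta^2$, so $\frac12\le r_j\le1+2\beta$. For $t\ne s$ we have $|\xi_t-r_j|\ge\beta/(2m)$. Consequently,

$$\operatorname{dist}(v_j,\,u_s\otimes\mathbb R^n)^2\le\tfrac32\sum_{t\ne s}|y_t|^2\le\frac{12m^2}{\beta^2}\,\omega_j^2.\tag{10}$$

Let $O_s$ be the matrix whose columns are the $n_s$ vectors assigned to $s$. Put

$$Z_s=(u_s^T\otimes I)O_s,\qquad O_s'=(u_s\otimes I)Z_s,\qquad e_s=\|O_s-O_s'\|_F,\qquad Q_s=Z_sZ_s^T.$$

The columns of $O_s'$ are the projections of those of $O_s$ onto $u_s\otimes\mathbb R^n$. Thus $0\preceq Q_s\preceq I$ and $\operatorname{tr}Q_s=n_s-e_s^2$.

On an edge $\{s,t\}$, we have $O_s^TO_t=0$ and $(O_s')^TO_t'=Z_s^TZ_t/(2m)$. All these matrices are contractions, so $\|(O_s')^TO_t'\|_F\le e_s+e_t$. Hence

$$\operatorname{tr}(Q_sQ_t)=\|Z_s^TZ_t\|_F^2\le8m^2(e_s^2+e_t^2).$$

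Lemma 1(b), together with (10) and the definition of $\eta$, now gives

$$\sum_sn_s\le(q-c)n+(1+8\kappa m^3)\sum_se_s^2\le(q-c)n+\frac1{4\eta}\sum_j\omega_j^2.$$

Since $1+2\beta\le2$ and $q-c=(1-10\beta)q$,

$$\Psi\le\eta(1+2\beta)\sum_sn_s-\tfrac12\sum_j\omega_j^2\le(1+2\beta)(1-10\beta)\eta qn\le(1-8\beta)\eta qn.\quad■$$

### 5.3 Choosing the Source Parameters

For a small rational $\delta\in(0,1)$, set

$$K=I+\frac\delta3(\Xi+\Xi^T),\qquad D=I-\frac{\delta^2}3(\Xi^T\Xi-\eta I),\qquad R_0=\frac{\delta q}2,\qquad \alpha=\frac{\delta^3\eta q}3.$$

**Lemma 7** *One can compute $\delta$ such that $K,D$ satisfy the assumptions of Section 4.1 and the following hold.*

*(a) If the machine halts, then for some $n$ there is $0\preceq A\preceq I/2$ with $\Phi(A)/n\ge(1-\beta)\alpha$ and $R_0\le R_A\le(1+2\beta)R_0$.*

*(b) Otherwise, $\Phi^*\le(1-7\beta)\alpha$.*

**Proof** The assumptions on $K,D$ hold for all small $\delta$. For $a\in[0,1)$, let

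$$g(a)=a+\frac{a^2}2+\log(1-a)+\tfrac59\,\mathbf 1[a>9/10].$$

For $a\le9/10$, the power series gives $g(a)\le-a^3/3$ and $g(a)=-a^3/3+O(a^4)$. For $a>9/10$, monotonicity of the first three terms gives $g(a)\le1.305-\log10+5/9<-1/3$. So $g(a)\le-a^3/3$ throughout.

Write $A=\sum_ja_jv_jv_j^T$ in an orthonormal eigenbasis, and put $\Omega=(\Xi+\Xi^T)/3$. Then

$$\tfrac12\operatorname{tr}(AKAK)=\tfrac12\operatorname{tr}A^2+\delta\operatorname{tr}(A^2\Omega)+\tfrac{\delta^2}2\operatorname{tr}(A\Omega A\Omega),$$

and $|\operatorname{tr}(A\Omega A\Omega)|\le\|\Omega\|^2\operatorname{tr}A^2$. It follows that

$$\Phi(A)+\tfrac59\nu(A)=\sum_j\Big[g(a_j)+\frac{2\delta}3a_j^2\,v_j^T\Xi v_j-\frac{\delta^2}3a_j\big(|\Xi v_j|^2-\eta\big)+O(\delta^2a_j^2)\Big].$$

The $j$-th summand is at most $-a_j^3/3+O(\delta a_j^2+\delta^2a_j)$. It is therefore nonpositive when $a_j>r_{\max}\delta$, for a computable $r_{\max}\ge2$ independent of $\delta$. Take $\delta$ with $r_{\max}\delta\le1/2$. When $a_j=\delta r_j$ with $r_j\le r_{\max}$, the summand equals

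$$\frac{\delta^3}3\,r_j\big(\eta-|(\Xi-r_jI)v_j|^2\big)+O(\delta^4).\tag{11}$$

For (b), set $r_j=0$ on the eigenvalues above $r_{\max}\delta$. Lemma 6(b) gives $\Phi^*\le(1-8\beta)\alpha+O(\delta^4)$.

For (a), take $A=\delta\sum_jr_jv_jv_j^T$ with the choice from Lemma 6(a). Then $A\preceq I/2$ and $\nu(A)=0$, and (11) gives $\Phi(A)/n\ge\alpha-O(\delta^4)$. Moreover, $R_0\le R_A\le(1+\beta)R_0/(1-2\delta)$.

Since $\alpha$ is a fixed positive multiple of $\delta^3$, both claims hold for a computably small $\delta$. ■

### 5.4 Proof of Theorem 1

Given a machine, apply Lemmas 1 and 7. Then apply Theorem 4 with $\zeta=\beta\alpha/5$ to obtain $P$ and $\varepsilon$. Note that $\zeta\le\beta R_0$.

If the machine does not halt, Theorem 4(a) gives

$$C_P(R_0)\le2\varepsilon^2R_0+(1-6\beta)\varepsilon^2\alpha=:z_0.$$

If it halts, the matrix of Lemma 7(a) satisfies $1-3\beta\le R_0/(R_A+\zeta)\le1$. Theorem 4(b) then gives

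$$C_P(R_0)\ge2\varepsilon^2R_0+\varepsilon^2\big((1-3\beta)(1-\beta)\alpha-4\zeta\big)\ge z_0+\beta\varepsilon^2\alpha.$$

By (1), $C_{P^{\otimes r}}(rR_0)=r\,C_P(R_0)$. Choose an integer $r\ge1/(\beta\varepsilon^2\alpha)$, replace $P$ by $P^{\otimes r}$, and set $R=rR_0$ and $z=rz_0$. The gap is now at least one.

It remains to equalize the row sums. Let $d$ be their common denominator, and split each row $x$ into $d\,P_X(x)$ equal rows. Split the columns in the same way. This preserves symmetry and cannot decrease $C_P$. A co-clustering of the split source is a co-clustering of the old source that uses independent private randomness $W,W'$. Since

$$I(U;V)\le I(U,W;V,W')=I(U;V|W,W'),$$

some fixed value of the randomness does at least as well. Hence $C_P$ is unchanged. ■

### 5.5 Consequences

**Corollary 1** *No algorithm, given rational $P$ and $R$, prints a sequence of rational upper bounds with infimum $C_P(R)$. There is also no computable bound on the block length needed to come within $1/2$ of $C_P(R)$.*

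**Proof** In the first case, waiting for a bound below $z+1$ would recognize the machines that do not halt. In the second, exhaustive search would decide halting. ■

In particular, $C_P(R)$ has no formula of the usual kind. Such a formula maximizes a rational linear combination of entropies over auxiliary variables, subject to finitely many non-strict rational linear constraints on entropies and $R$. The constraints may include Markov conditions. If the formula, its number of source letters and its alphabet sizes can be computed from $P$, then searching finer grids with correspondingly relaxed constraints gives upper bounds. By compactness these converge to the maximum, contradicting Corollary 1.

**Corollary 2** *Consider Bregman co-clustering of $P^{\otimes n}$ at rate $R$, with I-divergence, the uniform measure, and any of the bases $\mathcal C_2,\mathcal C_3,\mathcal C_4,\mathcal C_5$ of Banerjee et al. (2007). Let $\hat P_n$ be the MBI reconstruction. Then $\lim_n\frac1n\min_{\rho,\gamma}KL(P^{\otimes n}\|\hat P_n)$ cannot be computed from $(P,R)$ to within $1/3$.*

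**Proof** When the marginals are uniform, the four reconstructions in Table 1 of that paper all equal the block-average matrix. Their error is $nI(X;Y)-I(\rho(X^n);\gamma(Y^n))$. The limit is therefore $I(X;Y)-C_P(R)$, and $I(X;Y)$ is computable. ■

Pichler et al. (2016, Theorem 5, Corollary 6 and Proposition 8) show that the closed achievable region of co-clustering equals that of testing against independence with both sources compressed, and that of pattern recognition from compressed data. The optimal error exponent of the first problem and the capacity of the second are thus uncomputable as well.

## 6. Related Work

The objective studied here is due to Dhillon et al. (2003), and its Bregman formulation to Banerjee et al. (2007). Approximation algorithms for co-clustering a given matrix were developed by Anagnostopoulos et al. (2012) and Jegelka et al. (2008). That finite problem can always be solved by exhaustive search.

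The asymptotic problem appears in Han (1987), Westover and O'Sullivan (2008), and Pichler et al. (2016). These are the closest earlier works. They give inner and outer bounds and leave the general characterization open. Dikshtein et al. (2022) study the single-letter optimization in the inner bound. Two neighboring problems are computable. One is the information bottleneck, although it is NP-hard (Bruno and Vaccaro, 2026). The other is co-clustering of Kronecker powers into a *fixed* number of clusters, by the decidability of approximate non-interactive simulation (De et al., 2018).

Undecidability has been established for channels with memory (Elkouss and Pérez-García, 2018), and for exact questions about network coding and conditional independence (Li, 2023; Kühne and Yashfe, 2022). Theorem 1 concerns two encoders, a finite memoryless source, and approximation with a gap.

The undecidability used here comes from Ji et al. (2020). Passing from games to packings of projections follows Mančinska et al. (2016), and gap-preserving reductions of this kind were given by Mančinska et al. (2025). We claim no novelty for Lemma 1. Step 1 of Lemma 2 is a form of the conditioning argument of Montanari (2008). The use of integrated estimation error to measure departure from Gaussianity comes from Guo et al. (2005). Lemma 5(a) is a variant of the entropy continuity bounds of Polyanskiy and Wu (2016). The new ingredients are the inequality of Lemma 2, the source (7), and the encoding in Section 5.

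## 7. Discussion

Clustering one side of a matrix has a finite-dimensional compression limit, while clustering both sides has an uncomputable one. The difference arises because the two clusterings can agree on a linear structure across independent samples. In our construction that structure is a strategy for a nonlocal game, and its dimension is the block length.

The result has limits. Our matrices grow with the machine, and the gap of one nat is very small relative to $z$. We therefore do not rule out formulas for particular sources, computability for a fixed alphabet, or approximation within a constant factor. The basis $\mathcal C_6$, whose error is $I(X^n;Y^n|U,V)$, and divergences other than I-divergence also remain open.

## Appendix A. Proof of Lemma 1

Apply Theorem 3, and put $q=|\mathcal Q|$ and $w=|\mathcal Q||\mathcal A|$. The vertices are the pairs $s=(x,a)$ with $(s,s)\notin\mathcal L$. Join two distinct vertices if they have the same question, or if they form a pair of $\mathcal L$ in either order. If there are no vertices, the machine does not halt, and we output one vertex with $q=2$, $c=1/2$ and $\kappa=1$.

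(a) In a strategy of zero loss, $\operatorname{tr}(\Pi_s\Pi_t)=\|\Pi_s\Pi_t\|_F^2=0$ for all $(s,t)\in\mathcal L$. The projections of the deleted pairs therefore vanish, and adjacent projections are orthogonal. The traces sum to $qn$. Identifying $\mathbb C^n$ with $\mathbb R^{2n}$ makes the projections real and doubles both the traces and the dimension.

(b) The difference between the two sides of the claimed inequality is affine in each $Q_s$ separately. We may therefore assume that every $Q_s$ is a projection. Set $Q_s=0$ for deleted pairs. Write $\|\cdot\|_2=\|\cdot\|_F/\sqrt n$, and put

$$\omega^2=\sum_{\{s,t\}\in\mathcal E}\|Q_sQ_t\|_2^2,\qquad c=\frac1{128w^2},\qquad \omega_0=\frac c{w5^w},\qquad \kappa=\frac w{\omega_0^2}.$$

If $\omega>\omega_0$, the claim follows from $\sum_s\operatorname{tr}Q_s\le wn$. Suppose $\omega\le\omega_0$.

Fix a question and number its answers $1,2,\dots$. We construct mutually orthogonal projections $Q_a'$ in turn. Let $\Lambda=\sum_{b<a}Q_b'$ and $\tilde Q=(I-\Lambda)Q_a(I-\Lambda)$. Let $Q_a'$ be the spectral projection of $\tilde Q$ for eigenvalues above $1/2$. It is orthogonal to $\Lambda$, and it is a nearest projection to $\tilde Q$. Hence

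$$\|Q_a'-Q_a\|_2\le2\|\tilde Q-Q_a\|_2\le4\|\Lambda Q_a\|_2\le4\sum_{b<a}\big(\|Q_b'-Q_b\|_2+\omega\big).$$

By induction, $\|Q_s'-Q_s\|_2\le5^w\omega$ for every $s$.

Put $\Delta=q-\frac1n\sum_s\operatorname{tr}Q_s'\ge0$. For each question $x$, add $I-\sum_aQ'_{x,a}$ to the projection of its first answer. This gives a strategy $(\Pi_s)$ with $\|\Pi_s-Q_s\|_2\le5^w\omega+\sqrt\Delta$.

By Theorem 3, some $(s,t)\in\mathcal L$ has $\|\Pi_s\Pi_t\|_2\ge1/(2w)$. Since $\|Q_sQ_t\|_2\le\omega$,

$$\frac1{2w}\le2\sqrt\Delta+3\cdot5^w\omega\le2\sqrt\Delta+\frac1{4w}.$$

Thus $\Delta\ge2c$, and $\frac1n\sum_s\operatorname{tr}Q_s\le q-\Delta+w5^w\omega\le q-c$. ■

## Appendix B. Proof of Lemma 5

(a) Let $e^{-f}$ be the density of $Z'+W$, and let $\Sigma=\operatorname{Cov}(W)$. We may assume that $W$ is centered. Differentiating the Gaussian mixture gives

$$\nabla f(Z'+W)=\Sigma^{-1}E[W|Z'+W],\qquad \nabla^2f\preceq\Sigma^{-1}\preceq2I.$$

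In particular, $E|\nabla f(Z'+W)|^2\le2d$. Nonnegativity of KL-divergence, Taylor's theorem and Cauchy–Schwarz yield

$$h(Z+W)\le Ef(Z+W)\le h(Z'+W)+\sqrt{2d}\,e+e^2.$$

Exchanging $Z$ and $Z'$ gives the other inequality.

(b) Couple $Z\sim P$ and $Z'\sim P'$ so that they differ with probability $d$, and take $n$ independent copies. For any function $f$, Fano's inequality gives

$$\big|H(f(Z^n))-H(f(Z'^n))\big|\le n\max\{H(Z|Z'),H(Z'|Z)\}\le n\big(h_2(d)+d\log M\big).$$

The mutual information in (1) is a signed sum of three such entropies. ■

## References

R. Ahlswede and I. Csiszár. Hypothesis testing with communication constraints. *IEEE Transactions on Information Theory*, 32(4):533–542, 1986.

A. Anagnostopoulos, A. Dasgupta, and R. Kumar. A constant-factor approximation algorithm for co-clustering. *Theory of Computing*, 8:597–622, 2012.

A. Banerjee, I. Dhillon, J. Ghosh, S. Merugu, and D. S. Modha. A generalized maximum entropy approach to Bregman co-clustering and matrix approximation. *Journal of Machine Learning Research*, 8:1919–1986, 2007.

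L. Bowen, M. Chapman, and T. Vidick. The Aldous–Lyons conjecture II: Undecidability. arXiv:2501.00173, 2025.

R. Bruno and U. Vaccaro. The information bottleneck and the privacy funnel are NP-hard. arXiv:2610.22272, 2026.

A. De, E. Mossel, and J. Neeman. Non interactive simulation of correlated distributions is decidable. In *SODA*, 2018.

I. Dhillon, S. Mallela, and D. Modha. Information-theoretic co-clustering. In *KDD*, pages 89–98, 2003.

M. Dikshtein, O. Ordentlich, and S. Shamai. The double-sided information bottleneck function. *Entropy*, 24(9):1321, 2022.

D. Elkouss and D. Pérez-García. Memory effects can make the transmission capability of a communication channel uncomputable. *Nature Communications*, 9:1149, 2018.

L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 97(4):1061–1083, 1975.

D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51(4):1261–1282, 2005.

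T. S. Han. Hypothesis testing with multiterminal data compression. *IEEE Transactions on Information Theory*, 33(6):759–772, 1987.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

S. Jegelka, S. Sra, and A. Banerjee. Approximation algorithms for Bregman co-clustering and tensor clustering. arXiv:0812.0389, 2008.

Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen. MIP\* = RE. arXiv:2001.04383, 2020.

L. Kühne and G. Yashfe. On entropic and almost multilinear representability of matroids. arXiv:2206.03465, 2022.

C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Transactions on Information Theory*, 69(6):3493–3510, 2023.

L. Mančinska, D. E. Roberson, and A. Varvitsiotis. On deciding the existence of perfect entangled strategies for nonlocal games. *Chicago Journal of Theoretical Computer Science*, 2016.

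L. Mančinska, P. Spaas, and T. Spirig. Gap-preserving reductions and RE-completeness of independent set games. arXiv preprint, 2025.

A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19(4):385–403, 2008.

G. Pichler, P. Piantanida, and G. Matz. Distributed information-theoretic clustering. arXiv:1602.04605, 2016.

Y. Polyanskiy and Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Transactions on Information Theory*, 62(7):3992–4002, 2016.

N. Tishby, F. C. Pereira, and W. Bialek. The information bottleneck method. In *Allerton Conference*, pages 368–377, 1999.

M. B. Westover and J. A. O'Sullivan. Achievable rates for pattern recognition. *IEEE Transactions on Information Theory*, 54(1):299–320, 2008.
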